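# A Short Convergence Proof for Quasiconvex Feasibility Algorithms under a Hölder Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Censor and Segal for subgradient projections applied to a consistent finite system of continuous quasiconvex inequalities in $R^n$. One argument covers the most violated constraint, almost cyclic and parallel algorithms. It expands a squared distance once and uses the result twice, at a solution and at a cluster point. The Hölder condition, originally imposed at all solutions, is needed at only one, and the almost cyclic control may be replaced by any control that selects every index infinitely often. For Lipschitz functions we also recover Censor and Segal's theorem on Eremin's scheme.

## 1 Introduction

This paper is concerned with the convergence of subgradient projections for the *quasiconvex feasibility problem* (QFP). Given continuous quasiconvex functions $f_1,\ldots,f_m:R^n\to R$, one seeks a point of

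$$D=\{x\in R^n\mid f_i(x)\le 0,\ i=1,\ldots,m\}. \tag{1}$$

Censor and Segal [6] proved that their iteration converges to a point of $D$ when $D\ne\emptyset$ and the functions satisfy Hölder conditions at all points of $D$. This theorem has three versions [6, Theorems 14, 16 and 18], for the most violated constraint control, the almost cyclic control and parallel steps. A companion result [6, Theorem 23] treats a scheme of Eremin [10] for Lipschitz functions.

The proofs in [6] follow the pattern that is customary for convex inequalities, see, e.g., Censor and Lent [4], Bauschke and Borwein [2] and Censor and Zenios [7, Theorem 5.3.1]. An argument adapted to the control shows that a cluster point is feasible, and Fejér-monotonicity with respect to $D$ then yields convergence. An inequality of Konnov [13] and a convergence lemma of Eremin are quoted. Later, Nimana and Petrot [14] deduced the unrelaxed cyclic case, for strictly feasible systems, from Konnov's inequality and the theory of cutter operators (see Cegielski [3]). Further controls and rates of convergence were studied by Hu, Li, Yu and Yip [11].

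We prove convergence first and feasibility afterwards. The key observation is that, near *any* point, feasible or not, a step can increase the squared distance to that point by at most a fixed multiple of the amount by which it decreases the squared distance to a solution. These decreases are summable, so any cluster point captures the whole sequence. The control plays no part in this, and once the limit exists its feasibility takes a line or two.

Section 2 contains the definitions and the only lemma. Section 3 proves the three versions of the theorem together and compares the proof with earlier ones. Section 4 deduces the result on Eremin's scheme.

## 2 Background and Preliminaries

The Euclidean inner product and norm are written $\langle x,y\rangle$ and $\|x\|$, and $f^+:=\max\{0,f\}$. A function $f:R^n\to R$ is *quasiconvex* if all its strict level-sets $\{y\mid f(y)<a\}$ are convex.

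### 2.1 Subgradients and the Hölder condition

**Definition 1 (Star-subgradient)** *Suppose that $x$ does not minimize $f$. A vector $t\ne0$ is a star-subgradient of $f$ at $x$, written $t\in\partial^\star f(x)$, if*

$$f(y)<f(x)\ \Longrightarrow\ \langle t,y-x\rangle\le0. \tag{2}$$

For quasiconvex $f$ such vectors exist, because a point can be separated from a nonempty convex set that does not contain it, see, e.g., Rockafellar [17, Theorem 11.3].

Fix constants $L_i>0$ and degrees $\beta_i\in(0,1]$. The hypothesis of [6] is that $D\neq\emptyset$ and that, for every $i$,

$$|f_i(y)-f_i(x)|\le L_i\|y-x\|^{\beta_i},\quad\text{for all }x\in D,\ y\in R^n. \tag{3}$$

We need only one point $z\in D$ such that, for every $i$,

$$f_i(y)\le L_i\|y-z\|^{\beta_i},\quad\text{for all }y\in R^n. \tag{4}$$

Under (3) every $z\in D$ satisfies (4), since $f_i(z)\le0$. The step lengths and the set of violated constraints are denoted by

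$$r_i(x):=\left(\frac{f_i^+(x)}{L_i}\right)^{1/\beta_i},\qquad s(x):=\{i\mid f_i(x)>0\}. \tag{5}$$

### 2.2 Two inequalities

Part (a) below is Konnov's inequality [13, Proposition 2.1] for $f_i^+$. We prove it by the known device of inscribing a ball in a level-set, see, e.g., Kiwiel [12]. Part (b) is the observation on which our proof turns.

**Lemma 2** *Let the functions $f_i$ be continuous and let $z\in D$ satisfy (4). In both assertions, $i$ is any index in $s(x)$ and $t$ is any unit vector in $\partial^\star f_i(x)$.*

*(a) For every $x\in R^n$, we have $\langle t,x-z\rangle\ge r_i(x)$.*

*(b) For every $y\in R^n$ there is a $\delta>0$ such that $\langle t,x-y\rangle\ge-r_i(x)$ whenever $\|x-y\|<\delta$.*

**Proof.** (a) If $0\le\rho<r_i(x)$, then $f_i(z+\rho t)\le L_i\rho^{\beta_i}<f_i(x)$. By (2), $\langle t,z+\rho t-x\rangle\le0$, i.e., $\rho\le\langle t,x-z\rangle$. Let $\rho$ tend to $r_i(x)$.

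(b) It suffices to find a $\delta$ for each of the finitely many indices $i$. If $f_i(y)\le0$, then (2) gives $\langle t,x-y\rangle\ge0$ and any $\delta$ will do. If $f_i(y)>0$, then the continuous function $r_i(x)-\|x-y\|$ is positive at $x=y$, hence on a ball around $y$. On that ball $\langle t,x-y\rangle\ge-\|x-y\|>-r_i(x)$. ■

## 3 Convergence of the algorithms for the quasiconvex feasibility problem

We write the algorithms of [6] as one iteration with weights.

**Algorithm 3**

**Initialization:** Choose any $x^0\in R^n$.

**Iterative step:** Choose unit vectors $t^{i,k}\in\partial^\star f_i(x^k)$, for $i\in s(x^k)$, and set

$$x^{k+1}=x^k-\lambda_kv^k,\qquad v^k:=\sum_{i\in s(x^k)}w_{i,k}\,r_i(x^k)\,t^{i,k}. \tag{6}$$

**Relaxation parameters:** $\varepsilon_1\le\lambda_k\le2-\varepsilon_2$, with fixed $\varepsilon_1,\varepsilon_2>0$.

**Weights:** The numbers $w_{1,k},\ldots,w_{m,k}\ge0$ satisfy

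$$\|v^k\|^2\le q_k,\qquad\text{where }q_k:=\sum_{i=1}^mw_{i,k}\,r_i(x^k)^2. \tag{7}$$

By the convexity of $\|\cdot\|^2$, condition (7) holds automatically when $\sum_iw_{i,k}=1$. This includes the following two cases.

- In the *sequential* algorithm, a control sequence $\{i(k)\}$ is used, $w_{i(k),k}=1$, and the other weights vanish [6, Algorithms 13 and 15].
- In the *parallel* algorithm, $w_{i,k}=\alpha_i>0$ with $\sum_i\alpha_i=1$ [6, Algorithm 17].

**Theorem 4** *Assume that (i) the functions $f_i$ are continuous and quasiconvex on $R^n$, and (ii) some $z\in D$ satisfies (4). Then every sequence $\{x^k\}_{k=0}^\infty$ produced by Algorithm 3 converges, and its limit $x^*$ satisfies $f_i(x^*)\le0$ for each $i$ with $\sum_kw_{i,k}=\infty$.*

**Proof.** We establish three claims in turn.

Step 1: $\{x^k\}$ is bounded and $\sum_kq_k<\infty$.

Step 2: $\{x^k\}$ converges to a point $x^*$.

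Step 3: If $f_i(x^*)>0$, then $\sum_kw_{i,k}<\infty$.

By (6) and (7), every $y\in R^n$ satisfies

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\lambda_k\langle v^k,x^k-y\rangle+\lambda_k^2q_k. \tag{8}$$

**Step 1:** Take $y=z$. Lemma 2(a) gives $\langle v^k,x^k-z\rangle\ge q_k$, and $\lambda_k(2-\lambda_k)\ge\varepsilon_1\varepsilon_2$, so

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\varepsilon_1\varepsilon_2q_k. \tag{9}$$

Summing over $k$ proves the claim.

**Step 2:** Take $y=x^*$, a cluster point of $\{x^k\}$, and let $\delta$ be given by Lemma 2(b). If $\|x^k-x^*\|<\delta$, then $\langle v^k,x^k-x^*\rangle\ge-q_k$, and so, since $2\lambda_k+\lambda_k^2\le8$,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+8q_k. \tag{10}$$

Put $V_k:=\|x^k-x^*\|^2+8\sum_{j\ge k}q_j$. By (10), $V_k<\delta^2$ implies $V_{k+1}\le V_k$. A subsequence of $\{V_k\}$ tends to zero, by Step 1 and the choice of $x^*$. Hence $\{V_k\}$ falls below $\delta^2$, is nonincreasing from then on, and tends to zero. Thus $x^k\to x^*$.

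**Step 3:** If $f_i(x^*)>0$, then $r_i(x^k)\to r_i(x^*)>0$. Since $\sum_kw_{i,k}r_i(x^k)^2\le\sum_kq_k<\infty$, it follows that $\sum_kw_{i,k}<\infty$. ■

**Corollary 5** *Under assumptions (i) and (ii) of Theorem 4, the iterates converge to a point of $D$ in each of the following cases:*

*(a) the sequential algorithm with the most violated constraint control, i.e., $f_{i(k)}(x^k)=\max_if_i(x^k)$;*

*(b) the sequential algorithm with a control that selects every index infinitely often;*

*(c) the parallel algorithm.*

**Proof.** In (b) and (c), $\sum_kw_{i,k}=\infty$ for every $i$. In (a), some index $j$ is selected infinitely often, so $f_j(x^*)\le0$. Passing to the limit along those iterations gives $\max_if_i(x^*)=f_j(x^*)\le0$. ■

An almost cyclic control selects every index in each window of some fixed length, so it falls under (b). Since (3) implies (4), cases (a), (b) and (c) contain Theorems 14, 16 and 18 of [6], respectively.

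**Remark 6** Fejér-monotonicity with respect to $D$, i.e., the property that no step increases the distance to any solution, can fail under (4). On the real line let $f(x)=\min\{2|x|-2,|x|\}$, with $z=0$ and $L=\beta=1$. Then $D=[-1,1]$. The step from $x^0=2$ with $\lambda_0=3/2$ leads to $x^1=-1$ and doubles the distance to the solution $1$.

We now compare the proof with earlier ones. In [6] each algorithm has its own proof, in which all residuals $f_i^+(x^k)$ must be shown to vanish before the sequence is known to converge. For the almost cyclic control this requires showing that the steps tend to zero, comparing iterates across a window, and using uniform continuity on a compact set. None of these arguments occurs above. For the most violated constraint or the parallel algorithm taken alone, the classical argument is already short once Konnov's inequality is granted. There the gain is that no separate argument or quoted inequality is needed, and that the hypothesis is weaker.

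The proof in [14] allows a weaker continuity assumption, but imposes the Hölder condition on the whole zero-level-set of each function. Besides Konnov's inequality, it uses set convergence, two theorems on compositions of operators and a general fixed point convergence theorem. Lemma 2 and Theorem 4 use nothing beyond the Cauchy-Schwarz inequality, continuity and the existence of a cluster point.

Several of our ingredients are borrowed. Step 1 is the classical computation, found in [6] and in Polyak [16]. Adding the tail of a series to a squared distance is standard for quasi-Fejér sequences, see, e.g., Combettes [8]. Trapping the iterates near a cluster point is a familiar way to handle unrestricted controls, see, e.g., Elsner, Koltracht and Neumann [9].

The closest relatives of Theorem 4 are the theorem of Aharoni and Censor [1, Theorem 1] for orthogonal projections, from which the condition $\sum_kw_{i,k}=\infty$ comes, and its extension to continuous cutters by Censor, Reem and Zaknoon [5, Theorem 5.1]. They do not apply directly here, because our steps may depend discontinuously on $x^k$ and may move away from feasible points. What we add is Lemma 2(b), which provides (10) at a point not yet known to be feasible, with no need to track which constraints are used and when.

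## 4 Eremin's scheme for quasiconvex Lipschitz continuous functions

In this section each $f_i$ is quasiconvex and Lipschitz continuous on $R^n$ with constant $L_i>0$, and $D\ne\emptyset$. Thus (4) holds at any $z\in D$ with $\beta_i=1$, and $r_i=f_i^+/L_i$.

**Definition 7 (Plastria's lower subgradient [15])** *We write $t\in\partial^Pf(x)$ if*

$$f(y)<f(x)\ \Longrightarrow\ \langle t,y-x\rangle\le f(y)-f(x). \tag{11}$$

Let $i\in s(x)$. Taking $y=z$ in (11) shows that every $t\in\partial^Pf_i(x)$ is nonzero, and then $t/\|t\|\in\partial^\star f_i(x)$.

Lower subgradients also exist at such a point. Indeed, let $t\in\partial^\star f_i(x)$ be a unit vector and let $f_i(y)<f_i(x)$. Lemma 2(a), applied to the single function $f_i-f_i(y)$ with $y$ in place of $z$, gives $L_i\langle t,x-y\rangle\ge f_i(x)-f_i(y)$. Hence $L_it\in\partial^Pf_i(x)$.

For $x\notin D$, choose $t^i\in\partial^Pf_i(x)$ for $i\in s(x)$, and put

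$$d(x)=\sum_{i\in s(x)}c_i(x)f_i(x),\qquad e(x)=\sum_{i\in s(x)}c_i(x)L_i\frac{t^i}{\|t^i\|}. \tag{12}$$

The three methods of [6, Theorem 23] correspond to the following coefficients.

**Method 1:** $c_j(x)=1$ for one index $j$ that maximizes $f_j(x)$, and $c_i(x)=0$ for $i\ne j$.

**Method 2:** $c_i(x)=K_i$, where the $K_i$ are fixed positive numbers.

**Method 3:** $c_i(x)=f_i(x)$.

**Algorithm 8 (Eremin's scheme)**

**Initialization and relaxation parameters:** As in Algorithm 3.

**Iterative step:** If $x^k\in D$, set $x^{k+1}=x^k$. Otherwise set

$$x^{k+1}=x^k-\lambda_k\frac{d(x^k)}{\|e(x^k)\|^2}\,e(x^k). \tag{13}$$

The step is well-defined, since Lemma 2(a) gives $\langle e(x),x-z\rangle\ge d(x)>0$ for $x\notin D$.

**Theorem 9** *Assume that (i) the functions $f_i$ are quasiconvex and Lipschitz continuous on $R^n$ with constants $L_i$, and (ii) $D\ne\emptyset$. Then, for each of Methods 1, 2 and 3, every sequence produced by Algorithm 8 converges to a point of $D$.*

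**Proof.** We may suppose that no iterate lies in $D$. With all functions evaluated at $x^k$, define

$$w_{i,k}=\frac{d}{\|e\|^2}\cdot\frac{c_iL_i}{r_i}\quad\text{for }i\in s(x^k),\qquad w_{i,k}=0\quad\text{otherwise}. \tag{14}$$

With $t^{i,k}=t^i/\|t^i\|$, these weights give $v^k=(d/\|e\|^2)\,e$ and $q_k=d^2/\|e\|^2=\|v^k\|^2$. So (13) is an instance of Algorithm 3. By Theorem 4 and Step 1 of its proof, $x^k$ converges to some $x^*$ and $q_k\to0$.

The coefficients $c_i(x^k)$ are bounded, hence so is $e(x^k)$, and therefore $d(x^k)=\|e(x^k)\|\sqrt{q_k}\to0$. Outside $D$ the function $d$ equals $\max_if_i^+$, $\sum_iK_if_i^+$ or $\sum_i(f_i^+)^2$, according to the method. Each of these is continuous on $R^n$ and vanishes only on $D$. Hence $x^*\in D$. ■
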